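# Optimal Generalization for Arbitrary State Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state representation lets an agent predict values at states it has never visited. Le Lan et al. (2022) bounded the error of least-squares value estimation through the effective dimension of the representation, which can be as large as the number of states. We show that a different estimator, given the same samples, does not depend on this quantity. For any $k$-dimensional representation, any unknown state distribution and any sample size $n$, its error exceeds the approximation error by $O(m^2(k+\log(1/\delta))/n)$ with probability $1-\delta$. Here $m^2$ bounds the conditional second moment of the returns. This rate is minimax optimal, and it removes the factor $\log(n/k)$ from the best previous bound for distribution-free linear regression. The estimator runs in time polynomial in $n$, $k$ and $1/\delta$. We also prove that the same guarantee in time polynomial in $n$, $k$ and $\log(1/\delta)$ would solve the planted sparse vector problem in a regime conjectured to be hard.

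## 1 INTRODUCTION

Much of reinforcement learning rests on estimating a value function from a limited number of sampled returns. When there are many states, this is usually done by mapping each state to a feature vector $\phi(s)\in\mathbb R^k$ and fitting a linear function of the features. Part of the resulting error is due to the features, which may not express the value function. The rest is statistical, and one would like to know how it depends on $\phi$.

Le Lan et al. (2022) studied this question for least-squares regression. Both their bound and the sample size at which it starts to apply grow with the *effective dimension* of $\phi$, a number between $k$ and the number of states. Bounds free of such quantities are known for nonlinear predictors. Forster and Warmuth (2002) obtained the rate $k/n$ in expectation, and Mourtada et al. (2021) obtained $(k\log(n/k)+\log(1/\delta))/n$ with probability $1-\delta$, using a computationally inefficient procedure. To our knowledge the latter is still the best general guarantee. Tajdini et al. (2026) use it as such and inherit its logarithmic factor.

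Our main contribution is an estimator with the optimal rate $(k+\log(1/\delta))/n$ for every representation (Section 3). It needs no minimum sample size, no condition on the state distribution, and only a second moment of the returns. With the same probability it is also at least as accurate as least squares fitted to half of the data. It therefore keeps the guarantee of Le Lan et al., up to constants, in the cases where that guarantee is the better one.

In Section 4 we turn to computation. The optimal rate is attainable in time $\mathrm{poly}(n,k)\,\delta^{-1/b}$ for any fixed $b\ge1$. If detecting a planted sparse vector is hard, the dependence on $\delta$ cannot be made polylogarithmic, even if one accepts a rate that is worse by a small power of $k$.

## 2 BACKGROUND

We fix a policy $\pi$ in a Markov decision process with measurable state space $\mathcal S$, discount factor $\gamma\in[0,1)$ and rewards bounded by $R_{\max}$. The discounted return from $s$ has mean $V^\pi(s)$ and magnitude at most $V_{\max}=R_{\max}/(1-\gamma)$. A representation is a measurable map $\phi:\mathcal S\to\mathbb R^k$, and we write $V_{\phi,w}(s)=\phi(s)^\top w$.

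### 2.1 Batch Monte Carlo Evaluation

The data are i.i.d. pairs $(s_1,y_1),\dots,(s_n,y_n)$, where $s_i$ has an unknown distribution $\nu$. Let $V(s)=\mathbb E[y\mid s]$.

**Assumption 1.** For a known $m>0$ and all $s$, we have $\mathbb E[y^2\mid s]\le m^2$.

When $y_i$ is a sampled return, $V=V^\pi$ and the assumption holds with $m=V_{\max}$. The law of the noise may depend on the state.

Write $\|g\|_\nu^2=\int g^2\,d\nu$. A predictor $g$ has risk $R(g)=\mathbb E(g(s)-y)^2$ and *excess risk*
$$\mathcal E(g)=R(g)-R(V)=\|g-V\|_\nu^2 .$$
The *approximation error* is $\mathcal A(\phi)=\min_w\mathcal E(V_{\phi,w})$. The minimum is attained, because the square-integrable $V_{\phi,w}$ form a finite-dimensional space. We call $\mathcal E(g)-\mathcal A(\phi)$ the *estimation error*.

Like least squares, our estimator sees only the pairs $(\phi(s_i),y_i)$ and the features of the state at which it must predict. Running times count real arithmetic operations, elementary functions, and uniform or Gaussian draws.

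### 2.2 The Effective Dimension

Suppose that $\nu$ is uniform on $S$ states. Let $P_\Phi$ project onto the column space of the feature matrix, and put $d_{\rm eff}=S\max_i\|P_\Phi e_i\|_2^2$. Theorem 1 of Le Lan et al. (2022), which builds on Hsu et al. (2012), assumes i.i.d. $\sigma$-sub-Gaussian noise and $n\ge 8d_{\rm eff}\log(6k/\delta)$. It states that, with probability $1-\delta$, least squares has excess risk at most
$$\mathcal A(\phi)+384c\,\frac{d_{\rm eff}}{n}\mathcal A(\phi)+48\sigma^2\frac{2k+3c}{n}+\frac{64}{3}\frac{d_{\rm eff}}{n^2}\|(I-P_\Phi)V\|_\infty^2c^2,\tag{1}$$
where $c=\log(3/\delta)$. Their extension to general $\nu$ replaces $d_{\rm eff}$ in (1) by $d_{\rm eff}/(S\min_s\nu(s))$.

### 2.3 Distribution-Free Bounds

Under Assumption 1 alone, Mourtada et al. (2021, Theorem C) construct an estimator whose excess risk is, with probability $1-\delta$, at most
$$\mathcal A(\phi)+Cm^2\,\frac{k\log(n/k)+\log(1/\delta)}{n}.\tag{2}$$
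They remove the logarithm when the covariance $\int\phi\phi^\top d\nu$ is known exactly, which in our setting amounts to integrating over the whole state space. They also show that truncated least squares and the Forster–Warmuth predictor, although optimal in expectation, can have estimation error of order $m^2$ with constant probability. Van der Hoeven et al. (2023) give high-probability bounds for bounded data and bounded weight vectors, again with a logarithmic factor.

Two features of (2) are unavoidable. The output cannot always be linear in the features (Shamir, 2015, Theorem 3), and $m^2$ cannot be replaced by the noise variance (Mourtada et al., 2021, Proposition 2).

## 3 CHARACTERIZING THE OPTIMAL EXCESS RISK

Our estimator generates a list of predictors from resampled and perturbed data, and then combines them on held-out data. We describe it for $m=1$. In general, divide the labels by $m$ and multiply the output by $m$.

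Let $\tau$ be the odd function with $\tau(x)=x$ on $[0,1]$ and $\tau(x)=2-1/x$ for $x\ge1$. It is 1-Lipschitz and bounded by 2.

**Definition 1 (Base predictor).** Given states $s_1,\dots,s_{2N}$, let
$$\Gamma_t(s)=\phi(s)\phi(s)^\top+\sum_{i<t}\phi(s_i)\phi(s_i)^\top ,$$
and let $\omega_t(s)\in\mathbb R^{2N}$ have entries $\phi(s)^\top\Gamma_t(s)^\dagger\phi(s_i)\mathbf 1\{i<t\}$. For labels $z\in\mathbb R^{2N}$, set
$$g^z(s)=\frac1N\sum_{t=N+1}^{2N}\tau\big(\langle\omega_t(s),z\rangle\big).$$

The quantity $\langle\omega_t(s),z\rangle$ is the least-squares prediction from the first $t-1$ examples, after adding the query state with label zero. This device is due to Vovk (2001) and Azoury and Warmuth (2001).

**Definition 2 (Resampling estimator).** For $\delta\in(0,1)$ and an integer $b\ge1$, put
$$G=1302b,\qquad \ell=\max\Big\{3,\frac{2\log(2/\delta)}{G}\Big\},\qquad N=\Big\lfloor\frac{n}{2\cdot10^5G}\Big\rfloor,$$
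$$J=G\lceil e^{217\ell}\rceil,\qquad u=\log\frac{6(J+1)^3}{\delta},\qquad n_1=\lfloor n/2\rfloor .$$
The last $n_1$ examples are used for validation and the others for training. The estimator $\hat V_b$ is computed as follows.

1. Let $\hat w$ be the minimum-norm least-squares fit to the training examples, and let $g_0$ be $V_{\phi,\hat w}$ clipped to $[-1,1]$. If $N<\ell$ or $n_1<9u$, return $g_0$.

2. Form $G$ disjoint blocks of $10^5N$ training examples. In each block, repeat the following $\lceil e^{217\ell}\rceil$ times independently. Draw an ordered subsample of size $2N$ uniformly without replacement. Replace its labels by
$$\tilde y_i=y_i+\eta_i\sqrt{1+y_i^2},\qquad \eta_i\overset{\rm iid}{\sim}\mathcal N(0,1),$$
and form $g^{\tilde y}$. Call the resulting predictors $g_1,\dots,g_J$.

3. Let $\mathcal M=\{(g_i+g_j)/2:0\le i,j\le J\}$ and $\varepsilon=51\sqrt{u/n_1}$. For $g\in\mathcal M$ and $0\le j\le J$, compute two statistics on the validation examples. The first, $\hat\mu$, is the median-of-means of $(g(s)-y)^2-(g_j(s)-y)^2$ over $\lceil8u\rceil$ groups of size $\lfloor n_1/\lceil 8u\rceil\rfloor$. The second, $\hat d^{\,2}$, is the mean of $(g(s)-g_j(s))^2$. Set
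$$U(g,g_j)=\hat\mu+\varepsilon\sqrt{2\hat d^{\,2}+\varepsilon^2}.$$
Call $g$ *admissible* if $g=g_0$ or $U(g,g_0)\le0$. Return an admissible $g$ that minimizes $\max_jU(g,g_j)$.

**Theorem 1 (Excess risk).** *There is a universal constant $C$ with the following property. Fix any $\phi$, $\nu$, $n\ge1$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$,*
$$\mathcal E(\hat V_1)\le\min\Big\{\mathcal A(\phi)+Cm^2\,\frac{k+\log(1/\delta)}{n},\ \ \mathcal E(V_{\phi,\hat w})\Big\}.$$
*Training takes time $\mathrm{poly}(n,k)/\delta$, and each prediction takes time $\mathrm{poly}(n,k)$.*

*Proof.* See Appendix A, where we treat every $b$. The probability is over the data and the estimator's own random draws. ∎

The first term in the minimum has constant one in front of the approximation error. In contrast to (1), it involves neither $d_{\rm eff}$, nor $\min_s\nu(s)$, nor the supremum norm of the residual, and it holds for all $n$. It improves on (2) under identical assumptions. The second term is useful when the noise and the approximation error are both small. It shows that $\hat V_1$ also satisfies (1) for sample size $\lceil n/2\rceil$, with probability $1-2\delta$, whenever the hypotheses of that bound hold.

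The proof starts from a leave-one-out inequality in the tradition of Forster and Warmuth (2002). We pass to the population using the forward and reverse martingales of Aden-Ali et al. (2023), which Mathiasen et al. (2026) adapted to agnostic classification. As in van der Hoeven et al. (2023), a quadratic offset pays for the variance of the martingales.

These tools need bounded losses, while here both the labels and the best linear predictor may be heavy-tailed. Our main idea is to ask much less of the base predictor. We show that, for all but a $\delta$ fraction of data sets, a random subsample with randomly perturbed labels succeeds with probability polynomial in $\delta$. Subsampling can miss the few states at which the best linear predictor is very large, and the perturbation can cancel the harmful part of the noise. A list of $\mathrm{poly}(1/\delta)$ attempts then contains a good predictor, and competing with the list costs only $O(\log(2/\delta)/n)$.

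The rate cannot be improved. The following lower bound is standard (compare Tsybakov, 2003), and Appendix A includes a proof for completeness.

**Proposition 1.** *Let $\delta\le1/64$, and let $\phi$ be the tabular representation on $k$ states, so that $\mathcal A(\phi)=0$. For every estimator $\hat V$ there is a distribution with $|y|\le m$ under which, with probability greater than $\delta$,*
$$\mathcal E(\hat V)\ge\frac{m^2}{128}\min\Big\{1,\frac{k+\log(1/\delta)}{n}\Big\}.$$

### 3.1 Illustrative Examples

A sharper analysis of least squares could not give Theorem 1. The following example makes this concrete; Vaškevičius and Zhivotovskiy (2023) prove related lower bounds. Take $S\ge2$ equally likely states and one feature, with $\phi(1)=\sqrt S$ and $\phi(s)=1$ otherwise. Let $y=V(s)=\mathbf 1\{s\ne1\}$. Then $d_{\rm eff}=S^2/(2S-1)$.

If a fraction $\hat p$ of the sample falls on state 1, least squares returns the weight $(1-\hat p)/(1+(S-1)\hat p)$. By the delta method, $n$ times its estimation error converges in law to
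$$\frac{S-1}{(2-1/S)^3}\,\chi^2_1 .$$
Least squares thus incurs an error of order $d_{\rm eff}/n$. Theorem 1 gives $C(1+\log(1/\delta))/n$ for every $S$.

Next let $\phi$ consist of the top $k$ left singular vectors of the successor representation $(I-\gamma P_\pi)^{-1}$, where $P_\pi$ is the transition matrix, and let $\sigma_{k+1}$ be the next singular value. For uniform $\nu$, Le Lan et al. observe that $\mathcal A(\phi)\le\sigma_{k+1}^2R_{\max}^2$. They find $d_{\rm eff}$ to be close to $k$ on a torus, but large on star and fully connected graphs. On every graph, Theorem 1 yields
$$\mathcal E(\hat V_1)\le\sigma_{k+1}^2R_{\max}^2+CV_{\max}^2\frac{k+\log(1/\delta)}{n}.$$

## 4 GENERALIZATION AT HIGH CONFIDENCE

The parameter $b$ trades accuracy for time. By Theorem 3 in Appendix A, $\hat V_b$ has estimation error $O(m^2(bk+\log(1/\delta))/n)$ and is computed in time $\mathrm{poly}(n,k)\,\delta^{-1/b}$. In particular, the optimal rate costs only $\mathrm{poly}(n,k)$ time when $\delta\ge n^{-O(1)}$. We now give evidence that this cannot extend to exponentially small $\delta$.

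In the *planted sparse vector* problem with parameters $(d,T,\rho)$, one observes $T$ vectors in $\mathbb R^d$ and must decide between two hypotheses. Under the null, the vectors are i.i.d. standard Gaussian. Under the alternative, a unit vector $\theta$ is drawn uniformly and the vectors are then i.i.d. with law
$$P_{\theta,\rho}=(1-\rho)\,\mathcal N(0,I-\theta\theta^\top)+\rho\,\mathcal N\big(0,I+(\rho^{-1}-1)\theta\theta^\top\big).$$
Up to scaling, this is Problem 1.6 of Mao and Wein (2021). They prove that low-degree polynomials fail to solve it when $d\rho\gg\sqrt T$, and they expect all polynomial-time algorithms to fail there. This hardness is a conjecture, and low-degree predictions are known to fail for some subspace recovery problems (Jia and Vijayaraghavan, 2026). The reduction below is unconditional.

**Theorem 2 (Cost of high confidence).** *Fix $0\le\alpha<\beta<1/3$ and $C_0>0$, and let $n=\lceil k^{4/3}\rceil$. Suppose that an estimator trains and predicts in time $\mathrm{poly}(k,\log(1/\delta))$. Suppose also that, for every $\delta$, every $\phi$ and every distribution with $|y|\le1$, its estimation error is at most*
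$$C_0\,k^{\alpha}\,\frac{k+\log(1/\delta)}{n}$$
*with probability at least $1-\delta$. Then a polynomial-time test solves the planted sparse vector problem with parameters $(k+1,\,2n,\,k^{-\beta})$, with error probability tending to zero as $k\to\infty$.*

*Proof.* See Appendix B. ∎

For these parameters $d\rho/\sqrt T$ grows like $k^{1/3-\beta}$, so they lie in the regime conjectured to be hard. The theorem applies to the rate (2) as well as to ours.

Regressing one coordinate on the others is a known way to reduce detection to regression (Bresler et al., 2018; Buhai et al., 2024). We add a change of measure. A typical planted sample is also a rare sample from a distribution on which linear prediction works well, and an estimator with very small failure probability must succeed on it.

## 5 CONCLUSION

We determined, up to a universal constant, the minimax high-probability estimation error of batch Monte Carlo evaluation with an arbitrary representation. The effective dimension affects least squares, but a nonlinear estimator attains the rate $m^2(k+\log(1/\delta))/n$ whatever its value. The result applies equally to any linear regression problem that satisfies Assumption 1.

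Our constants were chosen to keep the proofs short and are far too large for practical use, in the running time as well as in the bound. Finding a practical estimator with the same guarantee remains open, as does the extension to temporal-difference targets and dependent samples.

# Appendices

## A PROOFS FOR SECTION 3

We prove a statement for general $b$, then the lemmas that it uses, and finally deduce Theorem 1. By rescaling we take $m=1$ in the proofs, so that $|V|\le1$. Sums over $t$ run from $N+1$ to $2N$.

We use one standard martingale inequality several times. Let $(W_j)$ be a finite adapted sequence with $|W_j|\le1/\lambda$, and let $\mathbb E_{j-1}$ denote expectation given the past. For $L>0$, with probability at least $1-e^{-L}$,
$$\sum_jW_j\le\sum_j\mathbb E_{j-1}\big[W_j+\lambda W_j^2\big]+\frac L\lambda .\tag{3}$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so $\exp(\lambda\sum_j(W_j-\mathbb E_{j-1}[W_j+\lambda W_j^2]))$ has mean at most one. Markov's inequality gives (3).

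Let $f=V_{\phi,w^*}$ attain $\mathcal A(\phi)$, and define
$$r=f-V,\qquad Z=r^2\,\mathbf 1\{|r|>6\},\qquad \Delta=\int Z\,d\nu .$$
For states $s_1,\dots,s_{2N}$, let $v=(V(s_i))_{i\le 2N}$ and
$$p_t(s)=\tau(\langle\omega_t(s),v\rangle),\qquad h_t(s)=\phi(s)^\top\Gamma_t(s)^\dagger\phi(s),\qquad \bar Z=\frac1N\sum_t\frac1t\sum_{i\le t}Z(s_i).$$
Thus $\bar Z$ is a convex combination of the $Z(s_i)$ with deterministic weights.

Consider the orthogonal projector onto the column space of the matrix with rows $\phi(s_1),\dots,\phi(s_{t-1}),\phi(s)$. Its last row consists of the first $t-1$ entries of $\omega_t(s)$, followed by $h_t(s)$. Hence
$$0\le h_t\le1,\qquad\|\omega_t\|_2^2=h_t-h_t^2\le h_t.\tag{4}$$

**Theorem 3.** *There is a universal constant $C$ such that, for all $b,n\ge1$ and $\delta\in(0,1)$, under Assumption 1 and with probability at least $1-\delta$,*
$$\mathcal E(\hat V_b)\le\min\Big\{\mathcal A(\phi)+Cm^2\frac{bk+\log(1/\delta)}n,\ \ \mathcal E(V_{\phi,\hat w})\Big\}.$$
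*Training takes time $\mathrm{poly}(n,k)\,\delta^{-1/b}$, and each prediction takes time $\mathrm{poly}(n,k)$.*

*Proof.* Since $|V|\le1$, we have $\mathcal E(g_0)\le\min\{4,\mathcal E(V_{\phi,\hat w})\}$. By Definition 2,
$$G\ell=O(b+\log(1/\delta)),\qquad u=O(b+\log(1/\delta)).\tag{5}$$
If the estimator stops at its first step, then $n=O(b+\log(1/\delta))$ and the claim follows. Assume from now on that $N\ge\ell$ and $n_1\ge9u$. Put $L=7\ell$.

*Step 1: separating the states from the labels.* For $|c|\le1$, let $\Psi_c(x)=(\tau(x)-c)^2$. Its derivative is bounded and Lipschitz. Since $(\tau-c)\tau''\le0$ almost everywhere, we have $\Psi_c''=2(\tau')^2+2(\tau-c)\tau''\le2$ almost everywhere. Therefore
$$\Psi_c(x+x')\le\Psi_c(x)+\Psi_c'(x)\,x'+(x')^2 .$$
Fix a subsample $(s_i,y_i)_{i\le2N}$ and write $\zeta=\tilde y-v$. Jensen's inequality and the last display give
$$\mathcal E(g^{\tilde y})\le\frac1N\sum_t\|p_t-V\|_\nu^2+\langle a,\zeta\rangle+\zeta^\top Q\zeta,$$
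where
$$a=\frac1N\sum_t\int\Psi'_{V(s)}\big(\langle\omega_t(s),v\rangle\big)\,\omega_t(s)\,\nu(ds),\qquad Q=\frac1N\sum_t\int\omega_t\omega_t^\top d\nu .$$
Both $a$ and $Q$ depend on the subsample only through its states. By (4), $\operatorname{tr}Q\le\frac1N\sum_t\int h_t\,d\nu$. So on the event
$$F=\{\langle a,\zeta\rangle\le0,\ \ \zeta^\top Q\zeta\le64\operatorname{tr}Q\}$$
we have
$$\mathcal E(g^{\tilde y})\le\frac1N\sum_t\int\big[(p_t-V)^2+64h_t\big]d\nu.\tag{6}$$

*Step 2: one candidate.* Call the subsample *regular* if $\mathbb P_\eta(F)\ge e^{-30L}$ and
$$\frac1N\sum_t\int\big[(p_t-V)^2+64h_t\big]d\nu\le\mathcal A(\phi)+\frac{17}{18}\bar Z-\Delta+\frac{72k+44200L}{N}.\tag{7}$$
Fix a block, and let $I$ be the random tuple of indices that defines the subsample. Under the joint law of the block and $I$, the subsample is i.i.d. By Lemma 1, and by Lemma 3 applied conditionally on the states, it fails to be regular with probability at most $3e^{-7\ell}$.

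Now apply Markov's inequality to the conditional probability of this failure given the block, and use Lemma 4. With probability at least $1-2e^{-\ell}$, the block satisfies both
$$\mathbb P_I(\text{not regular})\le3e^{-6\ell}\qquad\text{and}\qquad\mathbb P_I\big(\bar Z\le\tfrac{18}{17}\Delta\big)\ge e^{-5\ell}.$$
For such a block, the subsample is regular and has $\bar Z\le\frac{18}{17}\Delta$ with probability at least $e^{-5\ell}-3e^{-6\ell}\ge e^{-6\ell}$. By (6) and (7), one candidate then satisfies
$$\mathcal E(g^{\tilde y})\le\mathcal A(\phi)+\frac{72k+44200L}{N}\tag{8}$$
with probability at least $e^{-6\ell}e^{-30L}=e^{-216\ell}$ over $(I,\eta)$.

*Step 3: the list.* Given such a block, all of its $\lceil e^{217\ell}\rceil$ candidates violate (8) with probability at most $\exp(-e^\ell)\le e^{-\ell}$. Each block therefore fails to produce a candidate satisfying (8) with probability at most $3e^{-\ell}\le e^{-\ell/2}$. The blocks are independent, so they all fail with probability at most $e^{-G\ell/2}\le\delta/2$.

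*Step 4: selection.* Apply Lemma 5 conditionally on the candidates. With total probability at least $1-\delta$, we obtain $\mathcal E(\hat V_b)\le\mathcal E(g_0)$ and
$$\mathcal E(\hat V_b)\le\mathcal A(\phi)+\frac{72k+44200L}{N}+94\varepsilon^2 .$$
Since $N\ge n/(4\cdot10^5G)$ and $n_1\ge n/3$, (5) shows that the last two terms are $O((bk+\log(1/\delta))/n)$.

Finally, $e^{217\ell}\le e^{651}(2/\delta)^{1/(3b)}$ and $G\le n$. There are thus at most $(J+1)^3=O(n^3\delta^{-1/b})$ values $U(g,g_j)$, each computable in time $\mathrm{poly}(n,k)$. The output is an average of two candidates, which gives the prediction time. ∎

**Lemma 1 (Noise-free labels).** *Let $s_1,\dots,s_{2N}$ be i.i.d. from $\nu$, and let $L>0$. Then (7) holds with probability at least $1-2e^{-L}$.*

*Proof.* Define functions of the query state by
$$D_t=(p_t-V)^2-r^2\mathbf 1\{|r|\le6\}+64h_t,$$
$$B_t=\tfrac13(p_t-f)^2\mathbf 1\{|r|\le6\}+\mathbf 1\{|r|>6\}+h_t .$$
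Both are symmetric in $s_1,\dots,s_{t-1}$. We have $|p_t-V|\le3$. Where $|r|\le6$, both $|p_t-f|$ and $|p_t+f-2V|$ are therefore at most 9. It follows that $0\le B_t\le28$ and
$$|D_t|\le9|p_t-f|\mathbf 1\{|r|\le6\}+9\cdot\mathbf 1\{|r|>6\}+64\sqrt{h_t}.$$
By Cauchy–Schwarz, $D_t^2\le KB_t$ with $K=243+81+4096=4420$.

Let $W_t=D_t(s_t)+\frac12B_t(s_t)$ and $\lambda=1/(5K)$. Then $|W_t|\le\frac32\sqrt{KB_t(s_t)}$, so that
$$|W_t|\le1/\lambda,\qquad\lambda W_t^2\le\tfrac12B_t(s_t).$$
Apply (3) to $-W_t$ with the natural filtration. With probability at least $1-e^{-L}$,
$$\sum_t\int D_t\,d\nu\le\sum_tW_t+5KL.\tag{9}$$

Next let $\mathcal G_t$ be the $\sigma$-field of events determined by $(s_1,\dots,s_{2N})$ that are invariant under permutations of the first $t$ coordinates. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $W_t$ is $\mathcal G_{t-1}$-measurable. Apply (3) to $W_t$ in the order $t=2N,\dots,N+1$. With probability at least $1-e^{-L}$,
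$$\sum_tW_t\le\sum_t\mathbb E\big[(D_t+B_t)(s_t)\mid\mathcal G_t\big]+5KL.\tag{10}$$

Where $|r|>6$, we have $|p_t-f|\ge|r|-3\ge|r|/2$ and $1\le r^2/36$. On this set, $r^2-\frac13(p_t-f)^2+1\le\frac{17}{18}r^2$. Hence, at every state,
$$D_t+B_t\le(p_t-V)^2+\tfrac13(p_t-f)^2-r^2+65h_t+\tfrac{17}{18}Z .$$
By exchangeability, conditioning on $\mathcal G_t$ averages over which of $s_1,\dots,s_t$ is the query state, the other $t-1$ being the training states. Lemma 2 now gives
$$\mathbb E\big[(D_t+B_t)(s_t)\mid\mathcal G_t\big]\le\frac{7k+65k}{t}+\frac{17}{18}\cdot\frac1t\sum_{i\le t}Z(s_i).$$
Combine this with (9) and (10), and use $\sum_t1/t\le1$. We get
$$\frac1N\sum_t\int D_t\,d\nu\le\frac{17}{18}\bar Z+\frac{72k+10KL}{N}.$$
Since $\int r^2\mathbf 1\{|r|\le6\}\,d\nu=\mathcal A(\phi)-\Delta$, this is (7). ∎

**Lemma 2 (Leave-one-out with an offset).** *Fix any states $s_1,\dots,s_t$. Let $p^{(i)}$ and $h^{(i)}$ be the values of $p_t$ and $h_t$ when $s_i$ is the query state and the others are the training states. Then $\sum_ih^{(i)}\le k$ and*
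$$\sum_{i=1}^t\Big[\big(p^{(i)}-V(s_i)\big)^2+\tfrac13\big(p^{(i)}-f(s_i)\big)^2\Big]\le\sum_{i=1}^tr(s_i)^2+7k .$$

*Proof.* Let $X$ have rows $\phi(s_i)^\top$, and let $H=X(X^\top X)^\dagger X^\top$. In this proof write $v_i=V(s_i)$, $f_i=f(s_i)$ and $q=Hv$. By definition,
$$h^{(i)}=H_{ii},\qquad p^{(i)}=\tau(q_i-H_{ii}v_i).$$
In particular, $\sum_ih^{(i)}=\operatorname{rank}X\le k$ and $|p^{(i)}-\tau(q_i)|\le H_{ii}\le1$. Consequently
$$(p^{(i)}-v_i)^2\le(\tau(q_i)-v_i)^2+6H_{ii},$$
$$\tfrac13(p^{(i)}-f_i)^2\le H_{ii}+(\tau(q_i)-q_i)^2+(q_i-f_i)^2 .$$
The number $\tau(q_i)$ lies between $v_i$ and $q_i$, so
$$(\tau(q_i)-v_i)^2+(\tau(q_i)-q_i)^2\le(q_i-v_i)^2 .$$
The sum in the lemma is therefore at most $\|q-v\|_2^2+\|q-f\|_2^2+7k$. The vector $(f_i)$ lies in the range of $H$, so the two squared norms add up to $\|f-v\|_2^2$. ∎

The perturbation in the next lemma resembles the wild bootstrap (Wu, 1986). The proof uses an elementary inequality in the style of Catoni (2012), and the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011).

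**Lemma 3 (Perturbed labels).** *Let $y$ have independent coordinates with means $v_i$ and $\mathbb Ey_i^2\le1$. Let $\eta$ be an independent standard Gaussian vector, and put $\zeta_i=y_i-v_i+\eta_i\sqrt{1+y_i^2}$. Fix a vector $a$, a positive semidefinite matrix $Q$ and $L\ge1$. With probability at least $1-e^{-L}$ over $y$,*
$$\mathbb P_\eta\big(\langle a,\zeta\rangle\le0,\ \ \zeta^\top Q\zeta\le64\operatorname{tr}Q\big)\ge e^{-30L}.$$

*Proof.* If $a$ or $Q$ is zero, its condition always holds, and we may replace it by any nonzero choice. By homogeneity, assume that $\|a\|_2=1$ and $\operatorname{tr}Q=1$. Define
$$\Sigma=\operatorname{diag}(1+y_i^2),\qquad T=L(Q+aa^\top),\qquad M=T^{1/2}\Sigma T^{1/2},$$
$$\xi=T^{1/2}(y-v),\qquad\kappa=\xi^\top(I+M)^{-1}\xi .$$

For real $x$, we have $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $0<1-x+x^2/2\le e^{-x+x^2/2}$. Together these give $e^{x-x^2/2}\le1+x+x^2/2$. Taking $x=\lambda_iy_i$ yields
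$$\mathbb E\,e^{\lambda_iy_i-\lambda_i^2y_i^2/2}\le e^{\lambda_iv_i+\lambda_i^2/2}.$$
By independence, $\mathbb E\exp(\langle\lambda,y-v\rangle-\frac12\lambda^\top\Sigma\lambda)\le1$ for every vector $\lambda$. Integrating over $\lambda\sim\mathcal N(0,T)$ gives
$$\mathbb E\big[\det(I+M)^{-1/2}e^{\kappa/2}\big]\le1.\tag{11}$$
Moreover $\det(I+M)=\det(I+\Sigma^{1/2}T\Sigma^{1/2})$. By Hadamard's inequality and independence,
$$\mathbb E\det(I+M)\le\prod_i(1+2T_{ii})\le e^{2\operatorname{tr}T}=e^{4L}.\tag{12}$$

Given $y$, the vector $T^{1/2}\zeta$ has law $\mathcal N(\xi,M)$. Therefore
$$\Lambda:=\mathbb E_\eta\,e^{-\zeta^\top T\zeta/2}=\det(I+M)^{-1/2}e^{-\kappa/2}.$$
So $\Lambda^{-1}$ is the product of the two random variables in (11) and (12). Cauchy–Schwarz gives $\mathbb E\Lambda^{-1/2}\le e^{2L}$. By Markov's inequality, $\Lambda\ge e^{-6L}$ with probability at least $1-e^{-L}$.

Fix such a $y$, and let $E=\{z:z^\top Qz+\langle a,z\rangle^2\le16\}$. Since $\Lambda\le\mathbb P_\eta(\zeta\in E)+e^{-8L}$, we have
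$$\mathbb P_\eta(\zeta\in E)\ge e^{-6L}-e^{-8L}\ge e^{-7L}.$$
The density of the law of $\zeta$ with respect to that of $\zeta+4a$ has second moment $\exp(16a^\top\Sigma^{-1}a)\le e^{16}$ under the latter law. By Cauchy–Schwarz again,
$$\mathbb P_\eta(\zeta+4a\in E)\ge e^{-16}\,\mathbb P_\eta(\zeta\in E)^2\ge e^{-30L}.$$
On this event, $\langle a,\zeta\rangle+4\le4$ and $\|Q^{1/2}\zeta\|_2\le4+4\|Q^{1/2}a\|_2\le8$. ∎

**Lemma 4 (Subsampling).** *Let $N\ge\ell\ge1$ and $n_0=10^5N$. Let $Z_1,\dots,Z_{n_0}$ be i.i.d. and nonnegative with mean $\Delta$. Draw $I=(I_1,\dots,I_{2N})$ uniformly without replacement, independently of the $Z_j$. Let $\bar Z=\sum_ic_iZ_{I_i}$, for fixed $c_i\ge0$ that sum to one. With probability at least $1-e^{-\ell}$ over $(Z_j)$,*
$$\mathbb P_I\big(\bar Z\le\tfrac{18}{17}\Delta\big)\ge e^{-5\ell}.$$

*Proof.* The case $\Delta=0$ is immediate. Otherwise let $\vartheta=n_0\Delta/(10^4\ell)$ and $W_j=\min\{Z_j,\vartheta\}$. Apply (3) with $\lambda=1/(100\vartheta)$, using $\mathbb EW_j^2\le\vartheta\Delta$. With probability at least $1-e^{-\ell}$,
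$$\sum_jW_j\le1.01\,n_0\Delta+100\,\vartheta\ell=1.02\,n_0\Delta .$$
Assume this event, and call $j$ *large* if $Z_j>\vartheta$. The number $n_+$ of large indices is at most $1.02\,n_0\Delta/\vartheta=10200\,\ell\le n_0/2$. The tuple $I$ avoids all of them with probability
$$\prod_{j=0}^{n_+-1}\Big(1-\frac{2N}{n_0-j}\Big)\ge(1-4\cdot10^{-5})^{10200\ell}\ge e^{-\ell}.$$

Deleting the large indices removes only maximal values of $W_j$. The remaining $Z_j$ therefore have average at most $1.02\Delta$. Conditionally on avoidance, each $I_i$ is uniform on the remaining indices, so $\bar Z$ has conditional mean at most $1.02\Delta$. By Markov's inequality, $\bar Z\le\frac{18}{17}\Delta$ with conditional probability at least $1-1.02\cdot\frac{17}{18}>e^{-4}\ge e^{-4\ell}$. ∎

Aggregation over pairs of candidates goes back to Audibert (2007). Heavy-tailed versions are due to Mendelson (2019) and Mourtada et al. (2021, Section 5.3). We prove a variant that also protects the baseline $g_0$.

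**Lemma 5 (Selection).** *Let $g_0,\dots,g_J$ be fixed functions bounded by 2, and suppose that $n_1\ge9u$. With probability at least $1-\delta/2$, the output $\hat V$ of the third step of Definition 2 satisfies*
$$\mathcal E(\hat V)\le\min\Big\{\mathcal E(g_0),\ \min_j\mathcal E(g_j)+94\varepsilon^2\Big\}.$$

*Proof.* Fix $g\in\mathcal M$ and $j$. Put $d=\|g-g_j\|_\nu$ and $\mu=\mathcal E(g)-\mathcal E(g_j)$. The loss difference $(g-g_j)(g+g_j-2y)$ has mean $\mu$. By Assumption 1, its variance is at most $36d^2$.

The median of $q$ independent means, each of $n'$ i.i.d. variables with variance at most $\sigma^2$, is within $2\sigma/\sqrt{n'}$ of the expectation with probability at least $1-e^{-q/8}$ (Lugosi and Mendelson, 2019, Theorem 2). Here $q=\lceil8u\rceil$ and $n'\ge n_1/(18u)$. So $|\hat\mu-\mu|\le\varepsilon d$ with probability at least $1-e^{-u}$.

Next apply (3) to $\pm(g-g_j)^2$ with $\lambda=1/32$. With probability at least $1-2e^{-u}$,
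$$|\hat d^{\,2}-d^2|\le\frac{d^2}2+\frac{32u}{n_1}\le\frac{d^2+\varepsilon^2}{2}.$$
This implies $d\le(2\hat d^{\,2}+\varepsilon^2)^{1/2}\le2d+2\varepsilon$. There are at most $(J+1)^3$ pairs $(g,j)$. With probability at least $1-\delta/2$, all of them therefore satisfy
$$\mu\le U(g,g_j)\le\mu+3\varepsilon d+2\varepsilon^2.\tag{13}$$
Assume this event. Every admissible $g$ then has $\mathcal E(g)\le\mathcal E(g_0)$, which is the first claim.

Let $g_*$ be a candidate of least excess risk, and let $g_\circ$ minimize $\mathcal E(g)+\frac12\|g-g_*\|_\nu^2$ over $\mathcal M$. Compare $g_\circ$ with $(g_*+g_j)/2$ and use the parallelogram identity. For every $j$,
$$\Theta_j:=\mathcal E(g_j)-\mathcal E(g_\circ)\ge\tfrac12\|g_\circ-g_*\|_\nu^2+\tfrac18\|g_*-g_j\|_\nu^2\ge\tfrac1{10}\|g_\circ-g_j\|_\nu^2 .$$
In particular $\mathcal E(g_\circ)\le\mathcal E(g_*)$. Since $3\varepsilon d\le d^2/20+45\varepsilon^2$, (13) gives
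$$U(g_\circ,g_j)\le47\varepsilon^2-\Theta_j/2 .$$
If $\Theta_0\ge94\varepsilon^2$, then $g_\circ$ is admissible, and
$$\mathcal E(\hat V)-\mathcal E(g_*)\le\max_jU(\hat V,g_j)\le\max_jU(g_\circ,g_j)\le47\varepsilon^2 .$$
Otherwise $\mathcal E(\hat V)\le\mathcal E(g_0)\le\mathcal E(g_\circ)+94\varepsilon^2\le\mathcal E(g_*)+94\varepsilon^2$. ∎

*Proof of Theorem 1.* Take $b=1$ in Theorem 3. ∎

*Proof of Proposition 1.* We use labels in $\{-1,1\}$. For $0\le\vartheta\le1/2$, the label distributions with means $\vartheta$ and $-\vartheta$ have Kullback–Leibler divergence $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$.

First let $\nu$ be uniform. Draw the values $V(s)=\pm\vartheta$ with independent uniform signs, where $\vartheta^2=\min\{1/4,k/(8n)\}$. Two sign patterns that differ at one state give sample distributions with divergence at most $4n\vartheta^2/k\le1/2$. By Pinsker's inequality, each sign is estimated wrongly with probability at least $1/4$. So, for some sign pattern, at least $1/8$ of the signs are wrong with probability at least $1/7>\delta$. On that event $\mathcal E(\hat V)\ge\vartheta^2/8$.

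Next let $\nu$ be concentrated on one state, with value $\pm\vartheta$ and $\vartheta^2=\min\{1/4,\log(1/(8\delta))/(4n)\}$. By the Bretagnolle–Huber inequality, one of the two signs is estimated wrongly with probability at least $\frac14e^{-4n\vartheta^2}\ge2\delta$. On that event $\mathcal E(\hat V)\ge\vartheta^2$.

Since $\log(1/(8\delta))\ge\frac12\log(1/\delta)$, the larger of the two bounds implies the claim. ∎

## B PROOFS FOR SECTION 4

*Proof of Theorem 2.* Turn each observed vector $z\in\mathbb R^{k+1}$ into an example by setting $s=(z_1,\dots,z_k)$, $\phi(s)=s$ and $y=\operatorname{sign}(z_{k+1})$. Put
$$\rho=k^{-\beta},\qquad\rho'=k^{-4},\qquad\delta=k^{-1}(\rho'/\rho)^{2\rho n}.$$
Then $\log(1/\delta)=O(k^{4/3-\beta}\log k)$. The estimator thus runs in polynomial time, and its guaranteed estimation error is
$$O\big(k^{\alpha-1/3}+k^{\alpha-\beta}\log k\big)=o(1).$$

Train it on the first $n$ examples, and let $\hat g$ be its output clipped to $[-1,1]$. Clipping does not increase the risk. The test declares a planted vector if the mean squared error of $\hat g$ on the other $n$ examples is below $3/4$. The losses lie in $[0,4]$, so by Hoeffding's inequality this mean differs from the risk of $\hat g$ by $o(1)$ in probability.

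Under the null, $y$ is a uniform sign independent of $s$. Every predictor has risk at least 1, and the test is correct with probability $1-o(1)$.

Under the alternative, write $\theta=(\theta',\theta_{k+1})$. With probability $1-o(1)$ we have $k^{-2}\le\theta_{k+1}^2\le1/2$. Fix such a $\theta$; all estimates below are uniform in it. Consider the linear predictor
$$f(s)=-\sqrt{\frac2\pi}\,\frac{\langle\theta',s\rangle}{\theta_{k+1}\sqrt{1-\theta_{k+1}^2}} .$$
Let $P_0=\mathcal N(0,I-\theta\theta^\top)$ and $P_1=\mathcal N(0,I+(\rho^{-1}-1)\theta\theta^\top)$ be the two components of $P_{\theta,\rho}$.

Under $P_0$ we have $\langle\theta,z\rangle=0$. Hence $f(s)=\sqrt{2/\pi}\,\xi$ and $y=\operatorname{sign}\xi$ for a standard Gaussian $\xi$, and the risk of $f$ is $1-2/\pi$. Under $P_1$ the covariance is at most $\rho^{-1}I$, so the risk of $f$ is $O(k^2/\rho)=O(k^3)$.

Keep these two components and change only their weights. That is, let $P'=(1-\rho')P_0+\rho'P_1$, and write $R'$ for the risk under $P'$. Then
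$$R'(f)\le1-2/\pi+O(1/k).$$
Let $F$ be the event that $R'(\hat g)>1/2$. Since $1-2/\pi<1/2$, the guarantee of the estimator shows that, for large $k$, the event $F$ has probability at most $\delta$ when the training data come from $P'$.

Adjoin to each training example the index of its component, and let $n_+$ count the examples drawn from $P_1$. On this enlarged space, the likelihood ratio of sampling from $P_{\theta,\rho}$ to sampling from $P'$ is at most $(\rho/\rho')^{n_+}$. When the training data come from $P_{\theta,\rho}$, it follows that
$$\mathbb P(F)\le\mathbb P(n_+>2\rho n)+(\rho/\rho')^{2\rho n}\delta\le e^{-\rho n/3}+1/k=o(1).$$

Finally, $P_{\theta,\rho}$ and $P'$ are within $\rho$ in total variation. Outside $F$, the risk of $\hat g$ under $P_{\theta,\rho}$ is therefore at most $1/2+4\rho$. The test declares a planted vector with probability $1-o(1)$. ∎
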